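# Sharp Limits on Equilibrium Selection in Bilevel Split Models of Multi-Class Traffic with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Space Bilevel Split Variational Inequality Problem (MSBSVIP) of Alakoya, Moutari, Mewomo and Adeniran, a planner pursues class-specific goals by selecting among traffic equilibria. This paper determines how much any such selection can achieve when the route costs are nonnegative, monotone, nondecreasing and of degree at most $p\ge1$. If a group of classes pays $\alpha$ out of a total $J$ at one equilibrium, then it pays at most $\alpha+p(2\sqrt{\alpha J}-\alpha)$ at every other. A construction based on bottleneck queues shows that there are no further upper restrictions on the vector of class costs. Consequently, the largest possible improvement factor is exactly $p+1$ for total cost, and exactly $1+p\sqrt\kappa$ for policy weights with largest-to-smallest ratio $\kappa$. For monotone polynomial costs with nonnegative coefficients, the latter factor is asymptotic, as $\kappa\to\infty$, to $p\sqrt\kappa$ for odd $p$ and to $\sqrt{p(p-1)\kappa}$ for even $p$. Pseudomonotonicity can replace monotonicity in dynamic models whose costs act pointwise in time, but not in static models.

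*Key words and phrases.* Bilevel split variational inequalities, equilibrium selection, multi-class traffic equilibrium, monotone operators, polymatroids.

*2020 Mathematics Subject Classification:* 47H05, 90B20, 90C33, 91A14.

## 1. Introduction

### 1.1. Background

A congested network may have many user equilibria, and they may distribute delay very differently among the user classes. Alakoya, Moutari, Mewomo and Adeniran [1] proposed the MSBSVIP as a model of a planner who chooses among them. Its lower level describes route choice, and its upper level expresses efficiency and class-specific aims such as equity. They also gave an extragradient method, and applied it to static and dynamic networks with a policy weight for each class.

Whatever the upper-level operators and the algorithm may be, a solution is always a lower-level equilibrium. This raises the following question.

*By how much can the choice of equilibrium change the costs of the user classes?*

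The answer limits every possible improvement of the upper level in [1].

### 1.2. Literature Review

With separable nondecreasing link costs common to all users, all equilibria have the same costs [2]. With strictly monotone costs the equilibrium is unique [6]. For heterogeneous users, equilibrium costs need not be unique [15].

Methods for selecting among the solutions of a monotone variational inequality, with complexity guarantees, were developed by Samadi and Yousefian [21] and by Dvurechensky et al. [7]. These works address the computation of the selected equilibrium rather than the size of the benefit.

A bound on the price of anarchy also bounds the ratio of the total costs of two equilibria. Such bounds are available for separable costs [20] and for symmetric costs [3]. Those for asymmetric costs in [12, 13, 17] depend on a measure of the asymmetry, and they do not describe individual classes. Recently, Cheng and Jiang [4] obtained tight comparisons between approximate and exact equilibria of standard congestion games, in which the exact equilibrium cost is unique. No earlier sharp class-by-class comparison of exact equilibria under monotone asymmetric costs is known to the author.

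Several ideas used below come from earlier work.

- Comparison with an enlarged flow goes back to Roughgarden and Tardos [20].
- The number $p+1$ is the familiar bound on the ratio of marginal to private cost [19].
- The construction combines the monotone operator of a saddle function [18] with the known monotonicity of a single bottleneck queue (see [16]). For $p=1$, its building block is the priority cost of [10].
- Polymatroids whose vertices correspond to priority orders are well known as performance regions of multi-class queues [22].

### 1.3. Contribution of this Paper

For nonnegative, monotone, nondecreasing costs of degree at most $p$, the following results are proved.

1. Given the class costs at one equilibrium, the cost vectors that can be reached or exceeded at another are characterised exactly, for any number of classes (Theorem 4.5).
2. The largest gain from selection is found for total cost, weighted cost and the cost per traveller of the worst-off class (Corollary 5.1). The constants do not involve the size of the network or the asymmetry of the costs.
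3. For polynomial costs with nonnegative coefficients, the weighted gain is determined asymptotically. It depends on the parity of the degree (Theorem 5.2).

It is also shown that pseudomonotonicity, which is assumed in [1], suffices for pointwise dynamic costs but not for static costs (Theorem 5.3). Finally, the policy weights in the static experiments of [1] are shown to have no effect on the exact solution (Corollary 5.5).

Section 2 collects the tools and Section 3 states the problem. The construction and the main theorem occupy Section 4. Sections 5 and 6 contain consequences and examples, and Section 7 concludes.

## 2. Tool Box

Throughout, $H=L^2(\Omega)$ for a finite measure space $\Omega$, and $H_+$ is the cone of bounded nonnegative functions in $H$. Inequalities between vectors, matrices or functions are componentwise. Put $\mathcal N=\{1,\dots,N\}$. For $z\in\mathbb R^N$ and $I\subset\mathcal N$, write $z_I=\sum_{i\in I}z_i$.

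**Definition 2.1.** An operator $A:H_+\to H_+$ is called

(i) *monotone* if $\langle Af-Ag,f-g\rangle\ge0$;

(ii) *pseudomonotone* if $\langle Af,g-f\rangle\ge0$ implies $\langle Ag,g-f\rangle\ge0$;

(iii) *nondecreasing* if $f\le g$ implies $Af\le Ag$;

(iv) *of degree at most $p$* if $A(tf)\le t^pAf$ for $t\ge1$.

Each condition is required for all $f,g\in H_+$.

**Remark 2.2.** Polynomial maps of degree at most $p$ with nonnegative coefficients satisfy (iii) and (iv). Route costs obtained by adding quartic Bureau of Public Roads (BPR) link costs, as in [1], satisfy (i)–(iv) with $p=4$.

**Lemma 2.3.** [8, 11] *Let $\varphi$ be a submodular function on the subsets of $\mathcal N$ with $\varphi(\emptyset)=0$. For an ordering $\pi$ of $\mathcal N$, define $z^\pi\in\mathbb R^N$ by requiring $z^\pi_I=\varphi(I)$ for every initial segment $I$ of $\pi$. If $z\in\mathbb R^N$ satisfies $z_I\le\varphi(I)$ for all $I$, then $z$ is bounded above by a convex combination of the $z^\pi$.*

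**Lemma 2.4.** [14] *For $\phi,\psi\in L^1[0,T]$, there is a measurable set $E$ with $\int_E\phi=\frac12\int_0^T\phi$ and $\int_E\psi=\frac12\int_0^T\psi$.*

**Lemma 2.5.** [9, Theorem 2.3.5] *A variational inequality with a continuous monotone operator on a closed convex subset of $\mathbb R^n$ has a convex solution set.*

## 3. Problem Formulation

### 3.1. Multi-Class Networks

Let $\Omega$ be partitioned into sets $\Omega_1,\dots,\Omega_N$, one for each class. In a *static* network, $\Omega_i$ is the finite set of routes of class $i$, with counting measure. In a *dynamic* network, it is the product of that set with $[0,T]$. For $f\in H$, let $f^i=f\mathbf 1_{\Omega_i}$ and $f^I=\sum_{i\in I}f^i$.

Class $i$ has a nonempty closed convex set $X_i\subset H_+$ of feasible flows supported on $\Omega_i$. Route costs are given by an operator $A:H_+\to H_+$. The feasible flows and the equilibria are

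$$C=\{f: f^i\in X_i\ \ \forall i\},\qquad \mathcal E=\mathrm{VI}(C,A)=\{x\in C:\langle Ax,f-x\rangle\ge0\ \ \forall f\in C\}.$$

The cost of class $i$ is $J_i(f)=\langle Af,f^i\rangle$. Write $J_I=\sum_{i\in I}J_i$ and $J=J_{\mathcal N}$. Testing the variational inequality with $x-x^I+f^I\in C$ gives

$$\langle Ax,f^I\rangle\ge J_I(x)\qquad(x\in\mathcal E,\ f\in C,\ I\subset\mathcal N).\tag{3.1}$$

### 3.2. Selection by the Upper Level

The MSBSVIP [1] involves further variational inequalities $\mathrm{VI}(C_i,A_i)$ and bounded linear maps $T_i$. Its lower-level solution set is

$$\Psi=\{x\in\mathcal E: T_ix\in\mathrm{VI}(C_i,A_i)\ \ \forall i\}.$$

Given upper-level operators $F$ and $F_i$, one seeks $x\in\mathrm{VI}(\Psi,F)$ with $T_ix\in\mathrm{VI}(\mathrm{VI}(C_i,A_i),F_i)$ for all $i$.

Every solution lies in $\Psi\subset\mathcal E$. Conversely, any $z\in\Psi$ is the unique solution for the Lipschitz, strongly monotone operators $Ff=f-z$ and $F_iw=w-T_iz$. Moreover, $\Psi=\mathcal E$ when the problems $\mathrm{VI}(C_i,A_i)$ are rescaled copies of $\mathrm{VI}(C,A)$, as in the experiments of [1].

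Accordingly, the *gain* of a criterion $W:C\to[0,\infty)$ is defined as the least $\Gamma\ge1$ such that

$$W(x)\le\Gamma\,W(y)\qquad\forall x,y\in\mathcal E.$$

No change of the upper level can improve $W$ by a larger factor.

**Remark 3.1.** In the experiments of [1], each class carries a fixed fraction of a single flow. All class costs are then fixed multiples of $J$, which corresponds to $N=1$ here. The case $N\ge2$ lets the classes choose their routes separately. No existence or convergence statement of [1] is used below.

## 4. Proposed Construction and Sharpness Analysis

Fix a real number $p\ge1$. The cost operator $A:H_+\to H_+$ is subject to the following conditions.

**Assumption B:**

- (B1) $A$ is monotone;
- (B2) $A$ is nondecreasing;
- (B3) $A$ is of degree at most $p$.

The extremal network is static, but its costs are defined through an auxiliary queue. The classes arrive one after another at a bottleneck of capacity $\tau$, and their delays are integrated over $\tau$.

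**Construction 4.1.**

**Initialisation:** Choose $a\in\mathbb R^N_+$. Let $\nu$ be the measure $p(p-1)\tau^{p-2}\,d\tau$ on $(0,\infty)$ if $p>1$, and the unit mass at $\tau=0$ if $p=1$.

**Step 1.** Put $V_0=0$, $V_k=\sqrt{a_1+\dots+a_k}$ and $\Delta_k=[V_{k-1},V_k)$. Identify $s\in\mathbb R^N_+$ with the function $s(t)$ that equals $s_k$ on $\Delta_k$.

**Step 2.** For $\tau\ge0$ and $0\le t\le V_N$, put $Z(t)=\int_0^t(s(r)-\tau)\,dr$. Let $\beta(t)$ be the smallest minimiser of $Z$ on $[0,t]$, and define

$$q(t)=Z(t)-Z(\beta(t))=\max_{0\le t_0\le t}\int_{t_0}^t(s(r)-\tau)\,dr.\tag{4.1}$$

**Step 3.** With $|\cdot|$ denoting length, define

$$R_j(s)=2\int\!\!\int_{\Delta_j}q(t)\,dt\,d\nu(\tau),\qquad G_{jk}(s)=2\int\!\!\int_{\Delta_j}\big|[\beta(t),t]\cap\Delta_k\big|\,dt\,d\nu(\tau).$$

**Step 4.** Give each class $i$ unit demand and two routes, with flows $v_i$ and $u_i$. With $s=v+u$, define the costs of the first and second routes by

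$$A(v,u)=\big(R(s)+G(s)^{\top}u,\ \ a+G(s)^{\top}u\big).$$

The integrals are finite, because $\beta(t)=t$ when $\tau>\max_ks_k$ and $\nu$ is finite on bounded sets.

### 4.1. Sharpness Analysis

Two lemmas establish the properties of the construction, and a third gives the matching upper bound. The first is stated in a generality that is needed again in Section 5.

**Lemma 4.2.** *Let $R,g:\mathbb R_+^N\to\mathbb R^N$ and $G:\mathbb R_+^N\to\mathbb R^{N\times N}$. Let class $i$ split a demand $d_i$ between two routes, with costs*

$$A(v,u)=\big(R(s)+G(s)^\top u,\ \ R(s)-g(s)+g(d)+G(s)^\top u\big),\qquad s=v+u.\tag{4.2}$$

(i) *Every feasible flow is an equilibrium. The flows $y=(d,0)$ and $x=(0,d)$ satisfy*

$$J_k(y)=d_kR_k(d),\qquad J_k(x)=J_k(y)+d_k\sum_jd_jG_{jk}(d).$$

(ii) *If $R$ is monotone and $g(\tilde s)\ge g(s)+G(s)(\tilde s-s)$ for all $s,\tilde s\ge0$, then $A$ is monotone.*

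(iii) *Suppose that $R$ and $g$ are polynomial and that $G$ is the Jacobian $Dg$. Then $A$ is monotone provided that the symmetric part $S$ of $DR(s)+\sum_ju_j\nabla^2g_j(s)$ is positive semidefinite whenever $0\le u\le s$.*

*Proof.* Every feasible flow has $s=d$, so the two routes of each class have equal cost. This gives (i).

For $f=(v,u)$ and $\tilde f=(\tilde v,\tilde u)$, expansion yields

$$\begin{aligned}\langle Af-A\tilde f,f-\tilde f\rangle={}&\langle R(s)-R(\tilde s),s-\tilde s\rangle+\langle u,\,g(\tilde s)-g(s)-G(s)(\tilde s-s)\rangle\\&+\langle\tilde u,\,g(s)-g(\tilde s)-G(\tilde s)(s-\tilde s)\rangle.\end{aligned}$$

Under the hypotheses of (ii), all three terms are nonnegative.

For (iii), take a direction $(\dot v,\dot u)$ and put $e=\dot v+\dot u$. The quadratic form of $DA$ in this direction is

$$\Big\langle DR\,e+\sum_ju_j\nabla^2g_j\,e+Dg^\top\dot u,\ e\Big\rangle-\langle Dg\,e,\dot u\rangle=\langle Se,e\rangle\ge0.\qquad\square$$

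**Lemma 4.3.** *The operator of Construction 4.1 is continuous and satisfies Assumption B. For $p=1$ it is affine with nonnegative coefficients. Every feasible flow is an equilibrium, and $y=(\mathbf 1,0)$, $x=(0,\mathbf 1)$ satisfy*

$$J_m(y)=a_m,\qquad\sum_{k\le m}\big(J_k(x)-a_k\big)=p\,(2V_mV_N-V_m^2)\qquad(m\in\mathcal N).\tag{4.3}$$

*Proof.* Quantities belonging to a second vector $\tilde s$ carry a tilde.

*Monotonicity of $R$.* Write $q=Z+Y$, where $Y(t)=-\min_{[0,t]}Z$. The function $Y$ is Lipschitz and nondecreasing, and it is locally constant where $q>0$. Hence $q\dot Y=0$ almost everywhere, and

$$(q-\tilde q)(s-\tilde s)=\tfrac12\tfrac{d}{dt}(q-\tilde q)^2+q\dot{\tilde Y}+\tilde q\dot Y\ \ge\ \tfrac12\tfrac{d}{dt}(q-\tilde q)^2.$$

Since $q(0)=\tilde q(0)=0$, integration gives

$$\langle R(s)-R(\tilde s),s-\tilde s\rangle=2\int\!\!\int_0^{V_N}(q-\tilde q)(s-\tilde s)\,dt\,d\nu\ge0.$$

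*The subgradient inequality.* Taking $t_0=\beta(t)$ in formula (4.1) for $\tilde q$ gives

$$\tilde q(t)\ge q(t)+\sum_k\big|[\beta(t),t]\cap\Delta_k\big|\,(\tilde s_k-s_k).$$

Therefore $R(\tilde s)\ge R(s)+G(s)(\tilde s-s)$.

*Order.* Let $s\le\tilde s$. Then $q\le\tilde q$ by (4.1). For $\beta(t)<r\le t$,

$$\tilde Z(r)-\tilde Z(\beta(t))\ge Z(r)-Z(\beta(t))\ge0,$$

so $\tilde\beta(t)\le\beta(t)$. Thus $R$ and $G$ are nondecreasing. They are also nonnegative, and (B2) follows.

*Degree and continuity.* If $p=1$, then $\tau=0$ and $\beta\equiv0$. Hence $G$ is constant and $R(s)=Gs$, which settles this case.

Let $p>1$. Multiplying $(s,\tau)$ by $\lambda>0$ multiplies $q$ by $\lambda$ and leaves $\beta$ unchanged. So $R$ and $G$ are homogeneous of degrees $p$ and $p-1$, which gives (B3).

Now fix $s$ and $t$. The function $Z$ is affine between consecutive points of the finite set $\{V_k:V_k\le t\}\cup\{t\}$, so $\beta(t)$ belongs to this set. For all but finitely many $\tau$, the values of $Z$ on this set are distinct, and then $\beta(t)$ is unchanged by small changes of $s$. Also, $q(t)$ is continuous in $s$. Dominated convergence shows that $G$ and $R$ are continuous.

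*Values at $s=\mathbf 1$.* For $\tau<1$, one has $\beta(t)=0$ and $q(t)=(1-\tau)t$. For $\tau>1$, both integrands in Step 3 vanish. Furthermore, $\nu([0,1))=p$ and $\int_{[0,1)}(1-\tau)\,d\nu=1$. Hence

$$R_j(\mathbf 1)=V_j^2-V_{j-1}^2=a_j,\qquad\sum_{k\le m}\sum_jG_{jk}(\mathbf 1)=2p\int_0^{V_N}\min\{t,V_m\}\,dt=p(2V_mV_N-V_m^2).$$

Thus $A$ has the form (4.2) with $g=R$ and $d=\mathbf 1$. Lemma 4.2 gives (B1) and the remaining assertions. $\square$

**Lemma 4.4.** *Suppose that Assumption B holds. Then, for all $x,y\in\mathcal E$, $I\subset\mathcal N$ and $\theta\in(0,1]$,*

$$J_I(x)\le J_I(y)+p\Big[\theta J(y)+\Big(\frac1\theta-1\Big)J_I(y)\Big].\tag{4.4}$$

*Proof.* Let $I'=\mathcal N\setminus I$. For $\varepsilon>0$, put $f=y+\varepsilon y^I$. Since $y\le f\le(1+\varepsilon)y$, conditions (B2) and (B3) give $Ay\le Af\le(1+\varepsilon)^pAy$. Define

$$\ell_\varepsilon=\varepsilon^{-1}\langle Af-Ay,y^{I'}\rangle,\qquad \ell=\limsup_{\varepsilon\downarrow0}\ell_\varepsilon\in[0,\,pJ_{I'}(y)].\tag{4.5}$$

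The number $\ell$ is the marginal cost that the group $I$ imposes on the other classes.

First, compare $f$ with $x$. By (3.1),

$$\langle Ax,f-x\rangle=\langle Ax,y-x\rangle+\varepsilon\langle Ax,y^I\rangle\ge\varepsilon J_I(x),\qquad\langle Af,x\rangle\ge\langle Ay,x\rangle\ge J(y).$$

Together with (B1), these inequalities yield

$$\varepsilon J_I(x)\le\langle Af,f-x\rangle\le\langle Af,f\rangle-J(y)\le\big((1+\varepsilon)^{p+1}-1\big)J_I(y)+\varepsilon\ell_\varepsilon.$$

Consequently,

$$J_I(x)\le(p+1)J_I(y)+\ell.\tag{4.6}$$

Next, compare $f$ with $w=(1+\theta\varepsilon)y$. Since $f-w=\varepsilon\big((1-\theta)y^I-\theta y^{I'}\big)$, condition (B1) gives

$$\theta\langle Af-Aw,y^{I'}\rangle\le(1-\theta)\langle Af-Aw,y^I\rangle.\tag{4.7}$$

Moreover, $Aw\le(1+\theta\varepsilon)^pAy$ and $f\le\frac{1+\varepsilon}{1+\theta\varepsilon}\,w$. Therefore

$$Af-Aw\le\Big[\Big(\frac{1+\varepsilon}{1+\theta\varepsilon}\Big)^p-1\Big]Aw\le\big[(1+\varepsilon)^p-(1+\theta\varepsilon)^p\big]Ay.$$

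Split $Af-Ay=(Af-Aw)+(Aw-Ay)$ in (4.5) and apply (4.7) to obtain

$$\varepsilon\ell_\varepsilon\le\frac{1-\theta}{\theta}\big[(1+\varepsilon)^p-(1+\theta\varepsilon)^p\big]J_I(y)+\big[(1+\theta\varepsilon)^p-1\big]J_{I'}(y).$$

Hence

$$\ell\le p\,\frac{(1-\theta)^2}{\theta}J_I(y)+p\,\theta J_{I'}(y).$$

Substitution in (4.6) gives (4.4). $\square$

**Theorem 4.5.** *Let $p\ge1$ and $a,b\in\mathbb R^N_+$. The following statements are equivalent.*

(i) *Some network satisfying Assumption B has equilibria $y$ and $x$ with $J_i(y)=a_i$ and $J_i(x)\ge b_i$ for all $i\in\mathcal N$.*

(ii) *For every $I\subset\mathcal N$,*

$$b_I\le a_I+p\big(2\sqrt{a_I\,a_{\mathcal N}}-a_I\big).\tag{4.8}$$

*The network in* (i) *can be taken to be static, with two routes per class and continuous costs, which are affine when $p=1$.*

*Proof.* Suppose that (i) holds. If $a_I>0$, take $\theta=\sqrt{a_I/a_{\mathcal N}}$ in (4.4). If $a_I=0$, let $\theta\downarrow0$. In both cases (4.8) follows.

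Suppose that (ii) holds. The function $\varphi(I)=p(2\sqrt{a_Ia_{\mathcal N}}-a_I)$ is a concave function of $a_I$, and hence it is submodular. By Lemma 2.3,

$$b-a\le\sum_\pi\lambda_\pi z^\pi$$

for some convex weights $\lambda_\pi$.

Let $A^\pi$ be the operator of Construction 4.1 with the classes taken in the order $\pi$. By (4.3), its class costs are $a$ at $y=(\mathbf 1,0)$ and $a+z^\pi$ at $x=(0,\mathbf 1)$. Put $A=\sum_\pi\lambda_\pi A^\pi$. Convex combinations preserve continuity, Assumption B and the equilibrium inequalities at $x$ and $y$. The class costs under $A$ are $a$ at $y$, and $a+\sum_\pi\lambda_\pi z^\pi\ge b$ at $x$. $\square$

**Remark 4.6.** The examples can be adapted in two ways.

- *Arbitrary demands $d_i>0$.* Divide the flows of class $i$ by $d_i$ before applying $A$, and divide its route costs by $d_i$. Assumption B, the equilibria and the class costs are preserved.
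- *No interaction between links.* Take two parallel links and give each class a twin. Each link charges $A(v,u)$, computed from its own flows only. On the first link the original classes supply $v$ and the twins supply $u$, and on the second link the roles are exchanged. The two assignments that put the originals on one link and the twins on the other are equilibria. Their class costs are $J_i(y)$ and $J_i(x)$.

## 5. Applications

### 5.1. Efficiency, Policy Weights and Equity

Let $\chi_i>0$ be policy weights with *spread* $\kappa=\max_i\chi_i/\min_i\chi_i$. Let $d_i>0$ be the class demands, with sum $D$ and minimum $d_{\min}$.

**Corollary 5.1.** *Fix $N$, the weights and the demands. Over all networks satisfying Assumption B, the largest gain is attained, and it equals*

(i) *$p+1$ for the total cost $J$;*

(ii) *$1+p\sqrt\kappa$ for the weighted cost $W=\sum_i\chi_iJ_i$;*

(iii) *$1+p\big(2\sqrt{D/d_{\min}}-1\big)$ for the equity criterion $\max_iJ_i/d_i$.*

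*Proof.* (i) Take $I=\mathcal N$ and $\theta=1$ in (4.4), and $m=N$ in (4.3).

(ii) By (i), it suffices to treat $\kappa>1$. Normalise $\min_i\chi_i=1$ and put $I(t)=\{i:\chi_i>t\}$. Then

$$W=J+\int_1^\kappa J_{I(t)}\,dt.\tag{5.1}$$

Apply (i) to the first term, and (4.4) with $\theta=1/(1+\sqrt\kappa)$ to the integrand. This gives

$$W(x)-W(y)\le pJ(y)+p(\sqrt\kappa-1)J(y)+p\sqrt\kappa\,\big(W(y)-J(y)\big)=p\sqrt\kappa\,W(y).$$

For equality, number the classes so that $\chi_1=\kappa$ and $\chi_2=1$, and use Construction 4.1 with $a=(\theta^2,1-\theta^2,0,\dots,0)$. By (4.3), $J(x)=p+1$ and $J_1(x)-J_1(y)=p(2\theta-\theta^2)$, while classes $3,\dots,N$ pay nothing. Hence every inequality just used is an equality.

(iii) Let $m=\max_jJ_j(y)/d_j$, so that $J(y)\le mD$ and $J_i(y)\le md_i$. Inequality (4.4) with $I=\{i\}$ and $\theta=\sqrt{d_i/D}$ gives

$$J_i(x)/d_i\le m\big[1+p\big(2\sqrt{D/d_i}-1\big)\big].$$

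Equality holds for $i=1$ in Construction 4.1 when $a=d$ and a class of least demand comes first. In all three cases, Remark 4.6 supplies the prescribed demands. $\square$

### 5.2. Polynomial Costs

For an integer $p\ge1$, consider static networks whose cost operator is monotone and polynomial of degree at most $p$, with nonnegative coefficients. Let $\Gamma_p(\kappa)$ be the supremum of the weighted gain over these networks and over all weights of spread $\kappa$.

**Theorem 5.2.** *One has $\Gamma_p(1)=p+1$ and $\Gamma_1(\kappa)=1+\sqrt\kappa$. Moreover,*

$$\lim_{\kappa\to\infty}\frac{\Gamma_p(\kappa)}{\sqrt\kappa}=\begin{cases}p,&p\text{ odd},\\ \sqrt{p(p-1)},&p\text{ even}.\end{cases}$$

*Proof.* For $N=1$ and $a_1=1$, Construction 4.1 gives $R(s)=s^p$ and $G(s)=ps^{p-1}$. For $p=1$ the construction is affine. The first two assertions therefore follow from Corollary 5.1.

Let $k=\lceil p/2\rceil$. The asserted limit is $\Lambda=\sqrt{p(2k-1)}$.

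*Upper bound.* Fix $\lambda>\Lambda$. In the notation of Lemma 4.4, put $\alpha=J_I(y)$ and $\gamma=J_{I'}(y)$. It is claimed that some $M=M(p,\lambda)\ge0$ satisfies

$$\ell\le2\lambda\sqrt{\alpha\gamma}+M\alpha\tag{5.2}$$

for all these networks, all $y\in\mathcal E$ and all $I$. Define

$$h_1(\sigma,\zeta)=\langle A(\sigma y^I+\zeta y^{I'}),y^I\rangle,\qquad h_2(\sigma,\zeta)=\langle A(\sigma y^I+\zeta y^{I'}),y^{I'}\rangle.$$

These polynomials have nonnegative coefficients and degree at most $p$. They satisfy $h_1(1,1)=\alpha$, $h_2(1,1)=\gamma$ and $\partial_\sigma h_2(1,1)=\ell$. The map $(h_1,h_2)$ is monotone on $\mathbb R^2_+$, so its Jacobian has a positive semidefinite symmetric part. On the line $\zeta=1$, this gives

$$(\partial_\sigma h_2)^2\le(\partial_\sigma h_2+\partial_\zeta h_1)^2\le4\,\partial_\sigma h_1\,\partial_\zeta h_2\le4p\,h_2\,\partial_\sigma h_1.\tag{5.3}$$

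Suppose that (5.2) fails for each $M=n$, for an instance indexed by $n$. Then $\ell_n>0$, so (5.3) forces $\alpha_n,\gamma_n>0$. Since $\ell_n\le p\gamma_n$, one also has $\alpha_n/\gamma_n\to0$. For the $n$th instance, set

$$P_n(\sigma)=\frac{h_1(\sigma,1)}{\alpha_n},\qquad U_n(\sigma)=\frac{h_2(\sigma,1)}{\gamma_n},\qquad Q_n(\sigma)=\frac{\partial_\sigma h_2(\sigma,1)}{\sqrt{\alpha_n\gamma_n}}.$$

Then $Q_n^2\le4pU_nP_n'$ on $[0,\infty)$. Also, $P_n(1)=U_n(1)=1$ and $2\lambda<Q_n(1)\le2p$. The coefficients, being nonnegative, are therefore bounded. Along a subsequence, the three polynomials converge coefficientwise to limits $P$, $U$ and $Q$.

Since $U_n'=\sqrt{\alpha_n/\gamma_n}\,Q_n\to0$, one has $U\equiv1$. Thus $Q^2\le4pP'$ on $[0,\infty)$. Comparing degrees gives $2\deg Q\le p-1$, that is, $\deg Q\le k-1$. Hence $Q(\sigma)\ge Q(1)\sigma^{k-1}$ on $[0,1]$, and

$$\frac{4\lambda^2}{2k-1}\le\int_0^1Q^2\,d\sigma\le4p\,P(1)=4p.$$

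This contradicts $\lambda>\Lambda$, and (5.2) is proved.

By (4.6), (5.2) and the arithmetic–geometric mean inequality,

$$J_I(x)\le(p+1+M+\lambda\sqrt\kappa)\,J_I(y)+\lambda J(y)/\sqrt\kappa.$$

Inserting this and $J(x)\le(p+1)J(y)$ in (5.1) gives $W(x)\le(p+1+M+\lambda\sqrt\kappa)W(y)$. So the upper limit is at most $\Lambda$.

*Lower bound.* Use (4.2) with $N=2$, $g=(0,g_2)$ and $G=Dg$. In each case below, $g$ and $R-g$ are homogeneous polynomial maps of degree $p$ with nonnegative coefficients. Furthermore, as $\xi\downarrow0$,

$$R_1(\xi,1)\sim\xi^{2k-1},\qquad R_2(\xi,1)\to1,\qquad\partial_1g_2(\xi,1)\sim2\lambda\xi^{k-1}.$$

Take the weights $(\kappa,1)$ and the demands $d=(\kappa^{-1/(2k)},1)$. Lemma 4.2(i) gives $W(y)\to2$ and $W(x)-W(y)\sim2\lambda\sqrt\kappa$. It thus suffices to obtain a monotone $A$ with $\lambda$ equal or arbitrarily close to $\Lambda$. By homogeneity and continuity, the matrix conditions need only be checked at $s=(\xi,1)$ with $\xi>0$.

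*Case 1: $p=2k-1$.* Put $l=k-1$ and

$$R_1=s_1^p,\qquad R_2=g_2=s_2^p+\frac{2p}{k}s_1^ks_2^{l},$$

so that $\lambda=p=\Lambda$. The matrix $S$ of Lemma 4.2(iii) is affine in $u_2\in[0,1]$, so only the endpoints need checking.

At $u_2=0$, one has $S_{11}=p\xi^{2l}$, $S_{12}=p\xi^l$ and $S_{22}\ge p$. Hence $S$ is positive semidefinite.

At $u_2=1$,

$$S_{11}=p(\xi^{2l}+2l\xi^{l-1}),\qquad S_{12}=p^2\xi^l,\qquad S_{22}=p\Big(p+\frac{2l^2}{k}\xi^{l+1}\Big).$$

The Cauchy–Schwarz inequality and the bound $l/k=\frac{p-1}{p+1}\ge\big(\frac{p-1}{p}\big)^2$ give

$$\sqrt{S_{11}S_{22}}\ge p\xi^l\big(\sqrt p+2l\sqrt{l/k}\big)\ge p\xi^l\Big(\sqrt p+p-2+\frac1p\Big)\ge S_{12}.$$

The last step uses $\sqrt p+1/p\ge2$, which holds for $p=1$, $p=3$ and $p\ge5$. Thus $A$ is monotone.

*Case 2: $p=2k$.* Choose $\lambda,\delta>0$ with $\lambda+\delta<\Lambda$, and put

$$g_2=\Big(s_2^k+\frac\lambda ks_1^k\Big)^2,\qquad R_1=s_1^{p-1}s_2+Ks_1^p,\qquad R_2=g_2+\delta s_1^{p-1}s_2.$$

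The function $g_2$ is convex on $\mathbb R_+^2$. By Lemma 4.2(ii), it is enough to choose $K$ so that $R$ is monotone. The symmetric part $S$ of $DR(\xi,1)$ has positive diagonal entries, and

$$S_{11}S_{22}\ge\big((p-1)\xi^{p-2}+Kp\xi^{p-1}\big)\big(p+\delta\xi^{p-1}\big)\ge\Lambda^2\xi^{2k-2}+Kp\delta\,\xi^{2p-2}.$$

The entry $S_{12}$ is a polynomial in $\xi$ of degree $p-1$ with nonnegative coefficients. It does not depend on $K$, and $\lim_{\xi\downarrow0}S_{12}/\xi^{k-1}\le\lambda+\delta<\Lambda$. Hence the first term on the right dominates $S_{12}^2$ on some interval $(0,\xi_0]$. For large $K$, the second term dominates it on $[\xi_0,\infty)$. Thus $R$ is monotone. $\square$

### 5.3. Pseudomonotone Costs and Dynamic Networks

**Theorem 5.3.** (i) *In a dynamic network, suppose that the costs act pointwise in time, $(Af)(t)=c(t,f(t))$, and that $A$ is pseudomonotone on $H_+$. Then $A$ is monotone. If* (B2) *and* (B3) *also hold, the bounds of Theorem 4.5 and Corollary 5.1 apply, and they are sharp for such networks.*

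(ii) *In static networks, the gain in total cost is unbounded over Lipschitz pseudomonotone costs satisfying* (B2) *and* (B3), *even for $p=1$.*

*Proof.* (i) For $f,g\in H_+$, put

$$\phi(t)=c(t,f(t))\cdot(g(t)-f(t)),\qquad\psi(t)=c(t,g(t))\cdot(g(t)-f(t)).$$

Let $m=\langle Ag-Af,g-f\rangle=\int_0^T(\psi-\phi)$, and take $E$ from Lemma 2.4. Define $(\hat f,\hat g)$ to be $(f,g)$ on $E$ and $(g,f)$ elsewhere. Then

$$\langle A\hat f,\hat g-\hat f\rangle=\int_E\phi-\int_{E^c}\psi=-\frac m2,\qquad\langle A\hat g,\hat g-\hat f\rangle=\int_E\psi-\int_{E^c}\phi=\frac m2.$$

Pseudomonotonicity excludes $m<0$. For sharpness, apply the static examples at every time, with their costs divided by $T$.

(ii) Take one class with unit demand and two routes, and let $Af=(1+M|f_2|)(1,1)$ with $M>0$. This operator is Lipschitz on $\mathbb R^2$. It is pseudomonotone because its values are positive multiples of one vector. On $\mathbb R^2_+$ it is affine with nonnegative coefficients. Every feasible flow is an equilibrium, and $J$ ranges from $1$ to $1+M$. $\square$

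The first assertion in (i) is a version of the known rigidity of generalised monotonicity for separable operators [5].

### 5.4. Marginal Social Cost Criteria and BPR Costs

**Proposition 5.4.** *In a static network with a continuous monotone cost operator, each $J_i$ is affine on $\mathcal E$. Suppose, in addition, that every route cost is a constant plus finitely many terms $\langle w,f\rangle^r$ with $w\ge0$ and $r>1$. Then each $J_i$ is constant on $\mathcal E$.*

*Proof.* Let $x,y\in\mathcal E$. By (3.1), the numbers $\langle Ax,y^i-x^i\rangle$ and $\langle Ay,x^i-y^i\rangle$ are nonnegative. Their total is $-\langle Ax-Ay,x-y\rangle\le0$, so all of them vanish. Thus

$$\langle Ax,y^i\rangle=J_i(x),\qquad\langle Ax-Ay,x-y\rangle=0.\tag{5.4}$$

For $t\in[0,1]$, put $z=tx+(1-t)y$ and $\bar c=tAx+(1-t)Ay$. By Lemma 2.5, $z\in\mathcal E$. By (5.4), every $f\ge0$ satisfies

$$\langle Af-\bar c,f-z\rangle=t\langle Af-Ax,f-x\rangle+(1-t)\langle Af-Ay,f-y\rangle\ge0.$$

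Take $f=z\pm\varepsilon z^i$ and let $\varepsilon\downarrow0$. This gives $J_i(z)=\langle\bar c,z^i\rangle$, which equals $tJ_i(x)+(1-t)J_i(y)$ by (5.4).

Under the additional hypothesis, $J_i(z)=\langle Az,y^i\rangle$ is a nonnegative combination of functions of $t$ that are each constant or strictly convex. Such a combination is affine only if it is constant. $\square$

The additional hypothesis covers BPR costs of exponent greater than one, including monotone models in which the classes weight one another's flows asymmetrically. For separable costs the conclusion is classical [2].

The global criterion in [1] is the regularised marginal social cost $F(f)=\nabla J(f)+\rho_0f$. For differentiable monotone static costs, Proposition 5.4 gives

$$\langle\nabla J(x),z-x\rangle=J(z)-J(x)\qquad(x,z\in\mathcal E).\tag{5.5}$$

Hence any $x\in\mathrm{VI}(\mathcal E,F)$ satisfies

$$J(x)\le J(z)+\rho_0\langle x,z-x\rangle\le J(z)+\rho_0\|z\|^2/4\qquad\forall z\in\mathcal E.$$

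Up to its regularisation, this criterion already selects a best equilibrium for total cost.

**Corollary 5.5.** *In the static Experiments 6.1 and 6.2 of* [1], *the unique solution of the MSBSVIP is the equilibrium of least norm, for all policy weights $\chi_i$ and all $\rho_0,\rho_i>0$.*

*Proof.* In those experiments, $T_if=(d_i/D)f$ and $\mathrm{VI}(C_i,A_i)=T_i\mathcal E$, so $\Psi=\mathcal E$. Also,

$$F_i(T_if)=(d_i/D)\big(\chi_i\nabla J(f)+\rho_if\big).$$

The costs are of BPR type, so the right side of (5.5) vanishes. Every upper-level condition therefore reduces to $\langle x,z-x\rangle\ge0$ for all $z\in\mathcal E$. This characterises the point of least norm in the nonempty closed convex set $\mathcal E$. $\square$

Thus the influence of the policy weights described in [1] is not a property of the exact solutions of those two experiments.

## 6. Numerical Examples

All values below come from closed formulas.

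**Example 6.1. Affine costs.** Construction 4.1 with $p=1$ and $a=(1,8)$ gives the following route costs.

| Class | First route | Second route |
|---|---|---|
| 1 | $v_1+2u_1+4u_2$ | $1+u_1+4u_2$ |
| 2 | $4v_1+4u_1+4v_2+8u_2$ | $8+4u_2$ |

The linear part has the quadratic form $(v_1+u_1+2v_2+2u_2)^2$. The operator is therefore monotone and Lipschitz on all of $\mathbb R^4$, and it meets the lower-level hypotheses of [1].

The class costs are $(1,8)$ when everyone uses the first routes, and $(6,12)$ when everyone uses the second routes. The total cost doubles. With weights $(4,1)$, the weighted cost rises from $12$ to $36$, which is the factor $1+\sqrt4$.

**Example 6.2. Quartic costs.** For $N=1$, $a_1=1$ and $p=4$, the route costs are $s^4+4us^3$ and $1+4us^3$, where $s=v+u$. Every feasible flow is an equilibrium, with $J=1+4u\in[1,5]$. By (5.5), the criterion of [1] with $\rho_0=10^{-3}$ selects $u=0$. It realises the full factor $5$ over the worst equilibrium.

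Table 1 evaluates Corollary 5.1 for the weights and demands of [1], with the classes routed separately. For the BPR costs used there, every entry would be $1$ by Proposition 5.4.

Table 1. Largest gain over all costs satisfying Assumption B with $p=4$.

| Class data from [1] | Total cost | Weighted cost | Equity |
|---|---|---|---|
| Experiment 6.1 ($\kappa=3$, $D/d_{\min}=23/6$) | 5 | 7.93 | 12.66 |
| Experiment 6.2 ($\kappa=3.2$, $D/d_{\min}=26/5$) | 5 | 8.16 | 15.24 |

## 7. Conclusion

For nonnegative, monotone, nondecreasing costs of degree at most $p$, the inequalities (4.8) describe exactly how far the class costs can rise from one equilibrium to another. They limit every upper level of the MSBSVIP, and they give sharp constants for efficiency, policy weights and equity.

For $p>1$ the extremal costs, like BPR costs, are not globally Lipschitz, and in general they are not polynomial. For polynomial costs with $p\ge2$, the weighted gain has been determined only at $\kappa=1$ and asymptotically as $\kappa\to\infty$. Its value at intermediate $\kappa$ remains open.

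## References

[1] T. O. Alakoya, S. Moutari, O. T. Mewomo, J. O. Adeniran, *Bilevel split inverse problems: theory and applications to multi-class traffic equilibrium*, Research Square preprint (2026), DOI: 10.21203/rs.3.rs-9761773/v1.

[2] M. Beckmann, C. B. McGuire, C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, New Haven, 1956.

[3] C. K. Chau, K. M. Sim, *The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands*, Oper. Res. Lett., 31 (2003), 327–334.

[4] Y. Cheng, T. Jiang, *How much can approximate equilibria change the social cost of selfish routing?*, arXiv:2611.01234 (2026).

[5] J.-P. Crouzeix, A. Hassouni, *Quasimonotonicity of separable operators and monotonicity indices*, SIAM J. Optim., 4 (1994), 649–658.

[6] S. Dafermos, *Traffic equilibrium and variational inequalities*, Transp. Sci., 14 (1980), 42–54.

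[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791 (2025).

[8] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, 69–87.

[9] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[10] B. Farzad, N. Olver, A. Vetta, *A priority-based model of routing*, Chic. J. Theoret. Comput. Sci. (2008), Art. 1.

[11] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, Amsterdam, 2005.

[12] D. Han, J. Sun, M. Ang, *New bounds for the price of anarchy under nonlinear and asymmetric costs*, Optimization, 63 (2014), 271–284.

[13] D. A. Lazar, S. Coogan, R. Pedarsani, *Routing for traffic networks with mixed autonomy*, arXiv:1809.01283 (2018).

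[14] A. A. Lyapunov, *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat., 4 (1940), 465–478.

[15] I. Milchtaich, *Topological conditions for uniqueness of equilibrium in networks*, Math. Oper. Res., 30 (2005), 225–244.

[16] R. Mounce, *Convergence in a continuous dynamic queueing model for traffic networks*, Transp. Res. Part B, 40 (2006), 779–791.

[17] G. Perakis, *The "price of anarchy" under nonlinear and asymmetric costs*, Math. Oper. Res., 32 (2007), 614–628.

[18] R. T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Proc. Sympos. Pure Math., 18, Part 1 (1970), 241–250.

[19] T. Roughgarden, *How unfair is optimal routing?*, Proc. 13th ACM–SIAM Symposium on Discrete Algorithms (2002), 203–204.

[20] T. Roughgarden, É. Tardos, *How bad is selfish routing?*, J. ACM, 49 (2002), 236–259.

[21] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511 (2023).

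[22] J. G. Shanthikumar, D. D. Yao, *Multiclass queueing systems: polymatroidal structure and optimal scheduling control*, Oper. Res., 40 (1992), S293–S299.
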